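# A Polynomial-time Approximation Scheme for Stochastic Multi-item Lot-sizing with Bounded Cost Ratio and Relaxed Weekly Limits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lot-sizing, Multistage Stochastic Optimization, Approximation Scheme, Resource Augmentation.

**Abstract:** We address the multistage stochastic lot-sizing problem in which many references share a weekly capacity and a bound $N$ on the weekly number of setups. Demands may be arbitrarily correlated and are known only through a conditional sampler. For every fixed $\varepsilon>0$, and when the holding and backorder costs of each reference are within a fixed factor $\rho$ of each other, we give a randomized polynomial-time policy whose expected cost is, with high probability, at most $1+\varepsilon$ times the multistage optimum. It uses $1+\varepsilon$ times the capacity and $\kappa N$ setups per week, where $\kappa$ depends only on $\varepsilon$ and $\rho$. A second policy needs no assumption on the costs and uses only $(1+\varepsilon)N$ setups plus a logarithmic term, with the same extra capacity. It takes quasi-polynomial time and incurs a small additive error.

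## 1 INTRODUCTION

A planner who runs several references on one line must decide each week which of them to produce, and how much, before knowing the demand. De Saint Germain, Leclère and Meunier (2018) model this task as a multistage stochastic program with holding and backorder costs, a weekly capacity, and a bounded number of setups per week. They essentially assume only that future demand can be sampled. They regard the program as intractable and replace it by a repeated two-stage approximation, for which no guarantee with respect to the multistage optimum is given.

Guarantees are known in neighboring settings. For a single reference with correlated demand, cost-balancing policies are within a factor 2 of the optimum, without or with a capacity (Levi et al., 2007, 2008). The factor is 4 with a capacity and setup costs (Shi et al., 2014). An approximation scheme exists for a single reference with independent demands (Halman et al., 2009). Classical sampling methods for multistage programs are exponential in the number of stages (Shapiro and Nemirovski, 2005, Swamy and Shmoys, 2012). Recent recursive methods avoid this for additive errors, in optimal stopping (Goldberg and Chen, 2018) and in packing and convex programs (Cetin et al., 2025, Zhang and Jaillet, 2025). For packing, the error is $\varepsilon T$ over $T$ periods. Such a bound gives no approximation ratio here, since the inventory cost can be arbitrarily small compared with the volume produced.

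The present work obtains the ratio $1+\varepsilon$ in polynomial time, for any number of references, any horizon and any correlation (Theorem 3). This requires a bounded ratio between backorder and holding costs, a fraction $\varepsilon$ of extra capacity, and a constant factor more setups. Under these conditions, a constant number of nested simulations replaces the $T$ stages. To the best of our knowledge, no polynomial-time constant ratio was known for several references sharing a capacity under general correlated demand, even with such relaxations.

We also give a quasi-polynomial scheme for arbitrary costs that is much closer to the setup bound (Theorem 8). Both results are theoretical, and their constants are far too large for practical use.

## 2 PROBLEM FORMULATION AND MODEL

The line produces $n$ references over $T$ weeks. Each week, at most $N\le n$ references are produced, in total quantity at most 1. Reference $r$ has an initial inventory $s_0^r\ge0$, a unit holding cost $h^r>0$ and a unit backorder cost $\gamma^r>0$. (The original model has a common $\gamma$.)

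A *scenario* is a sequence $(\xi_1,\dots,\xi_T)$ written with at most $L$ bits. The term $\xi_t$ is revealed at the end of week $t$. It contains the nonnegative rational demands $d_t^r$ and possibly other information. The *history* at week $t$ is $(\xi_1,\dots,\xi_{t-1})$, and $\mathbb E_t$ and $\mathbb P_t$ are conditional on it. A process is *nonanticipative* if its value at week $t$ depends only on this history. The law is accessed through a *sampler*, which draws a scenario conditionally on a given history. Polynomial time means polynomial in $n$, $T$, $L$ and the length of the numerical data, each sample counting as one step.

Let $Q_t^r$ be the cumulative production and let $D_t^r=\sum_{t'\le t}d_{t'}^r-s_0^r$. The problem is to minimize
$$\mathbb E\sum_{t,r}\big[h^r(Q_t^r-D_t^r)^++\gamma^r(D_t^r-Q_t^r)^+\big]$$
over nonanticipative productions. We denote by $Q^*$ an optimal solution and by $\mathrm{OPT}$ its value. Both always refer to the original limits 1 and $N$.

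All our policies satisfy $Q_t^r\in[0,T]$. Replacing $D_t^r$ by the nearest point of $[0,T]$ subtracts the same nonnegative constant from all their costs. We therefore assume $D_t^r\in[0,T]$.

As in (Levi et al., 2007), we count costs unit by unit. A *unit* is a pair $j=(r,u)$ with $u\in(0,T]$. Its *due date* $\tau_j$ is the first $t$ with $D_t^r\ge u$, and $\sigma_j^*$ is the first $t$ with $Q_t^{*r}\ge u$. A date equals $T+1$ when there is no such week.

A *profile* is a random family $a_t(j)\in[0,1]$, with $a_0=0$. Dates $\sigma_j$ define the profile $\mathbf 1\{t\ge\sigma_j\}$, and they are called nonanticipative if this profile is. With $\iota$ the profile of the due dates, set
$$\operatorname{cost}(a)=\mathbb E\sum_{t,r}\int_0^T\big[h^ra_t(1-\iota_t)+\gamma^r(1-a_t)\iota_t\big]\,du .$$
The quantities $Q_t^r=\int a_t(r,u)\,du$ have expected cost at most $\operatorname{cost}(a)$. The profile $c^*$ of the dates $\sigma^*$ has cost $\mathrm{OPT}$.

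## 3 FOCUS ON THE DETERMINISTIC VERSION

With arbitrary costs, some relaxation of the limits is unavoidable. In the reduction from 3-PARTITION of (de Saint Germain et al., 2018), positive instances need no backorder, while negative ones need an inverse-polynomial amount. With tiny holding costs, this excludes any constant ratio in polynomial time unless P = NP.

That paper leaves open the complexity for $N\le2$. It follows from a known scheduling result.

**Proposition 1.** *The deterministic version is NP-hard for $N=1$ and for $N=2$.*

*Proof.* In broadcast scheduling, one of $n$ pages is sent in each slot. A request $(r,t)$ is answered by the first sending of page $r$ after time $t$. Minimizing the total waiting time is NP-hard (Erlebach and Hall, 2002). An optimal schedule ends by slot $T$, the last request time plus $n$. We may assume $T$ polynomial, by shortening long gaps between requests.

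Given $m$ requests, turn $(r,t)$ into a demand $1/(2m)$ for $r$ in week $T-t$. Take $s_0^r=0$, $h^r=1$ and $\gamma^r=2mT$. The capacity is not binding, and optimal plans have no backorder. Identifying slot $t'$ with week $T+1-t'$, the waiting time of a request is one plus the holding time of its demand. This settles $N=1$.

For $N=2$, add a reference with demand $1/2$ every week and both costs equal to $2mT$. An optimal plan gives it one setup every week. □

## 4 METHOD

Let $\rho\ge1$ be such that $\gamma^r/\rho\le h^r\le\rho\gamma^r$ for every $r$. For instance, a newsvendor service level of 95% corresponds to $\rho=19$. Costs of different references need not be comparable.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and $\rho\ge1$. There are a constant $\kappa=(2\rho/\varepsilon)^{O(1)}$ and a randomized nonanticipative policy with the following properties, for every $\delta\in(0,1)$.*

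(i) *Each week, it produces at most $1+\varepsilon$, on at most $\kappa N$ references.*

(ii) *With probability at least $1-\delta$ over its samples, its expected cost is at most $(1+\varepsilon)\mathrm{OPT}$.*

(iii) *Its running time is polynomial in the size of the instance and in $\log(1/\delta)$.*

When $N=n$, the problem is the classical multi-item capacitated inventory problem, and only the capacity is relaxed. When moreover the capacity is not binding, nothing is relaxed. For stationary costs, zero lead time and fixed $\rho$, this improves the factor 2 of (Levi et al., 2007) to $1+\varepsilon$.

The policy *requests* units, and a priority queue produces them. After describing the sampling (Section 4.1), we compute default request dates that are within a constant factor of the optimum and almost never too early (Section 4.2). We then advance some requests (Section 4.3), in a constant number of descent steps (Section 4.4). The objective of the descent lets a clairvoyant planner handle the capacity. Section 4.5 shows that the queue, with a little extra capacity, does almost as well as this planner.

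For a random function $f$ of the unit, and for families $g,x$ indexed by weeks and units, we write
$$\langle f\rangle=\mathbb E\sum_r\gamma^r\!\int_0^T\! f(r,u)\,du,\qquad (g,x)=\sum_t\langle g_tx_t\rangle,\qquad\|x\|^2=(x,x).$$
Set $W=\langle|\sigma^*-\tau|\rangle$. For all profiles $a$ and $z$,
$$\sum_t\langle|a_t-\iota_t|\rangle\le\rho\operatorname{cost}(a),\qquad\|a-z\|^2\le\rho\big(\operatorname{cost}(a)+\operatorname{cost}(z)\big).\tag{1}$$
In particular $W\le\rho\,\mathrm{OPT}$.

### 4.1 Rounds of Sampling

A *round* considers at most $J$ functions $f$ of the scenario, with $|f|\le b$. Each is computable from the scenario and from the results of earlier rounds along it. The round estimates $\mathbb E_tf$ at every history.

To this end, attach $m$ independent conditional samples to each pair (round, history), and average $f$ over them. Given the earlier rounds, the functions are fixed. By Hoeffding's inequality and a union bound,
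$$m=O\big((b/\eta)^2(L+\log(kTJ/\delta))\big)$$
makes all estimates of $k$ rounds accurate within $\eta$ at all histories, with probability at least $1-\delta$. We fix samples with this property throughout the analysis.

The samples are drawn only when needed, and then stored. The results of round $i$ along one scenario require those of the earlier rounds along $mT+1$ scenarios. Hence $k$ rounds involve at most $(mT+1)^k$ scenarios. A nonanticipative decision is obtained by running the computation along any sampled continuation of the current history. This recursive evaluation is the one of (Cetin et al., 2025). Our task is to make $k$ constant.

### 4.2 Default Dates

The construction below uses one uniform coin in $\{1,\dots,n\}$ per week, independent of the scenario. The coins are drawn at the start. Expectations include them, and from Section 4.3 on they are part of every history.

**Lemma 4.** *Let $0<\zeta\le1/12$ and $M=\lceil2N/\zeta^4\rceil$. One round with accuracy $\zeta$ yields nonanticipative dates $\theta_j$ such that:*

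(i) *for each $t\le T$, the units with $\theta_j=t$ belong to at most $M$ references;*

(ii) $\langle(\tau-\theta)^+\mathbf 1\{\theta<\sigma^*\}\rangle\le18\zeta W$;

(iii) $\langle(\theta-\sigma^*)^+\rangle\le6W/\zeta^2$.

The construction combines proportional sharing, as in broadcast scheduling (Edmonds and Pruhs, 2003), with cost balancing (Levi et al., 2007).

*Proof. Construction.* Let $H_t(r,u)$ be the estimate of $\mathbb E_t(\tau_{(r,u)}-t)^+$. It is nondecreasing in $u$ and vanishes for $u\le D_{t-1}^r$. Let $X_t^r$ be the largest $u$ with $H_t(r,u)\le2\zeta$, or 0 if there is none. Then
$$\begin{aligned}u\le X_t^r&\ \Longrightarrow\ \mathbb E_t(\tau-t)^+\le3\zeta\ \text{ and }\ \mathbb P_t(\tau\le t)\ge\tfrac12,\\ u>X_t^r&\ \Longrightarrow\ \tau\ge t\ \text{ and }\ \zeta\le\tfrac12H_t\le\mathbb E_t(\tau-t)^+\le\tfrac32H_t.\end{aligned}\tag{2}$$

We maintain levels $V_t^r$, with $V_0^r=0$. In week $t$, set $\beta^r=\gamma^r(X_t^r-V_{t-1}^r)^+$. If at most $M$ of these numbers are positive, set $\lambda_t=0$ and $\pi^r=\mathbf 1\{\beta^r>0\}$. Otherwise, let $\lambda_t>0$ solve
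$$\sum_r\min(1,\beta^r/\lambda_t)=M,$$
and let $\pi^r$ be $\min(1,\beta^r/\lambda_t)$ rounded down to a multiple of $1/n$. In this case $\sum_r\pi^r\ge M-1$. In both cases $\beta^r\ge\lambda_t\pi^r$.

Give each reference a block of $n\pi^r$ consecutive integers, the blocks being placed end to end. Select the references whose block contains an integer congruent to the coin modulo $n$. At most $M$ references are selected, and $r$ is selected with probability $\pi^r$.

The level of a selected reference is raised to $\hat V^r$, the largest $v\in[X_t^r,T]$ such that
$$\gamma^r\int_{X_t^r}^vH_t(r,u)\,du\le\zeta^2\lambda_t .$$
The other levels do not change. Let $\theta_{(r,u)}$ be the first $t$ with $V_t^r\ge u$. Property (i) holds.

*Two error terms.* Set
$$e_t=\sum_r\gamma^r|X_t^r-Q_t^{*r}|,\qquad Z=\mathbb E\sum_te_t,\qquad S=\mathbb E\sum_tM\lambda_t .$$
Fix a unit. By (2), the expected number of weeks with $Q_t^{*r}<u\le X_t^r$ is at most $2\mathbb E(\sigma^*-\tau)^+$. The weeks with $X_t^r<u\le Q_t^{*r}$ lie in $[\sigma^*,\tau]$. Applying (2) at the first of them shows that there is one with probability at most $\mathbb E(\tau-\sigma^*)^+/\zeta$. Their expected number is thus at most $(1+1/\zeta)\mathbb E(\tau-\sigma^*)^+$. Hence $Z\le2W/\zeta$.

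Define the *lag* $\ell_t^r=\gamma^r(Q_t^{*r}-V_t^r)^+$. The references that are not selected have total $\beta^r$ at most $M\lambda_t$. Therefore
$$\sum_r\ell_t^r\le M\lambda_t+e_t.\tag{3}$$

*Four classes.* In week $t$, put each reference with $\pi^r>0$ in the first class that applies:

- $R_1$, if $Q_t^{*r}>\hat V^r$;
- $R_2$, if $Q^*$ produces $r$ in week $t$;
- $R_3$, if $\ell_{t-1}^r<\beta^r/2$;
- $R_4$, otherwise.

The classes do not depend on the coin of week $t$. Write $\pi(R_i)=\sum_{r\in R_i}\pi^r$ and $S_i=\mathbb E\sum_t\lambda_t\pi(R_i)$.

If $r\in R_1$ is selected, then $\hat V^r<T$, and the units of $(X_t^r,\hat V^r]$ have $\sigma^*\le t=\theta$. By (2), their conditional contribution to $\langle(\tau-\sigma^*)^+\rangle$ is at least $\zeta^2\lambda_t/2$. Distinct selections concern disjoint sets of units, so $S_1\le2W/\zeta^2$.

Since $|R_2|\le N$, we have $S_2\le\zeta^2S$. For $r\in R_3$ we have $\gamma^r|X_t^r-Q_t^{*r}|\ge\beta^r/2$, so $S_3\le2Z$.

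For $R_4$, consider $\Phi_t=\sum_{r,r'}\min(\ell_t^r,\ell_t^{r'})$, summed over all ordered pairs. The pairs involving a reference produced by $Q^*$ in week $t$ contribute at most $2N\sum_r\ell_t^r$. The other terms do not increase from week $t-1$ to week $t$. Selecting $r\in R_4$ sets its lag to zero. On average over the coin, this removes at least
$$\sum_{r,r'\in R_4}\pi^r\min(\ell_{t-1}^r,\ell_{t-1}^{r'})\ge\frac{\lambda_t}2\sum_{r,r'\in R_4}\pi^r\min(\pi^r,\pi^{r'})\ge\frac{\lambda_t}4\pi(R_4)^2 .$$
As $\Phi_0=0$ and $\Phi_T\ge0$, inequality (3) gives $\mathbb E\sum_t\lambda_t\pi(R_4)^2\le8N(S+Z)$. Using $x\le\zeta^2M+x^2/(4\zeta^2M)$, we get $S_4\le\zeta^2(2S+Z)$.

*Conclusion.* We have $S_2+S_3+S_4\le3\zeta^2S+3Z$ and $(1-1/M)S\le\sum_iS_i$. It follows that
$$S\le6Z+4W/\zeta^2\le5W/\zeta^2,\qquad S_2+S_3+S_4\le8W/\zeta .$$
By (3), $\langle(\theta-\sigma^*)^+\rangle\le S+Z$, which proves (iii).

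For (ii), consider the units with $\theta=t<\sigma^*$. Those with $u\le X_t^r$ satisfy $\mathbb E_t(\tau-t)^+\le6\zeta\,\mathbb E_t(\sigma^*-\tau)^+$ by (2), so they contribute at most $6\zeta W$. The others come from selections outside $R_1$. They contribute at most $\frac32\zeta^2(S_2+S_3+S_4)\le12\zeta W$. □

### 4.3 Advancing Requests

Suppose that requesting unit $j$ in a week $t<\theta_j$ earns a gain $G_t(j)$. This gain may have any sign and may depend on the whole scenario. Set $G_\theta=0$ and $\Gamma=\max_{t\le\theta}G_t\ge0$.

**Lemma 5.** *With $p$ rounds of accuracy $\eta$, one can compute nonanticipative dates $\sigma_j\le\theta_j$ such that, for each $t$, the units with $\sigma_j=t<\theta_j$ belong to at most $pN$ references, and*
$$\langle G_{\min(\sigma^*,\theta)}\rangle\le\langle G_\sigma\rangle+\frac2p\langle\Gamma\rangle+4\eta\,\langle\mathbf 1\{\sigma^*<\theta\}\rangle .$$

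The proof builds a dual solution of a stopping problem by nested expectations, in the spirit of (Goldberg and Chen, 2018). Each round makes one greedy pass over the weeks, as in the auction of (Assadi et al., 2021).

*Proof.* Each round places *marks* on units at some histories. Let $U^i(j)$ indicate that $j$ has no mark along the whole scenario after round $i$, with $U^0=1$. Set
$$Y^i=\Gamma\Big(1-\frac1p\sum_{i'=1}^iU^{i'}\Big)\ge0 .$$

Round $i$ treats the weeks in increasing order. At week $t$, unit $j$ is *eligible* if three conditions hold:

- $t<\theta_j$;
- the estimate of $\mathbb E_t[G_t-Y^{i-1}]$ exceeds $\eta$;
- round $i$ has not marked $j$ in an earlier week.

Its *score* is $(x-\eta)^+$, where $x$ is the estimate of $\mathbb E_t[\Gamma U^{i-1}]$. The score of reference $r$ is $\gamma^r$ times the integral of the scores of its eligible units. We choose $N$ references of largest score and mark their eligible units.

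Let $\sigma_j$ be the first week in which $j$ has a mark from any round, and $\theta_j$ if there is none. These dates are nonanticipative and use at most $pN$ references per week.

At a mark placed in round $i$, we have $\mathbb E_tG_t\ge\mathbb E_tY^{i-1}\ge\mathbb E_tY^p$. Along a scenario without a mark, $Y^p=0$. Hence
$$\langle G_\sigma\rangle\ge\langle Y^p\rangle.\tag{4}$$

Now fix a unit and a history with $t<\theta$. Let $i_0$ be the last round in which the estimate of $\mathbb E_t[G_t-Y^{i-1}]$ is at most $\eta$, and $i_0=0$ if there is none. Then
$$\mathbb E_t[G_t-Y^{i_0}]\le2\eta+\mathbb E_t\Gamma/p .$$
Let $i>i_0$. If round $i$ marks the unit by week $t$, then $U^i=0$ on all continuations. Otherwise the unit is eligible and its reference is not chosen. We then call it *rejected*, and $\mathbb E_t[\Gamma U^i]$ is at most its score plus $2\eta$. Since $Y^{i-1}-Y^i=\Gamma U^i/p$, we obtain
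$$\mathbb E_tG_t\le\mathbb E_t\Big[Y^p+\frac\Gamma p\Big]+4\eta+\frac1p\sum_{i=1}^p\text{score}^i\cdot\mathbf 1\{\text{rejected in round }i\}.\tag{5}$$

Apply (5) on the events $\{\sigma^*=t<\theta\}$ and integrate. In a given week, these units belong to at most $N$ references. In each round, their total rejected score is therefore at most the total score of the chosen references.

A score is at most $\mathbb E_t[\Gamma U^{i-1}]$. So the expected sum of all chosen scores is at most
$$\Big\langle\Gamma\sum_{i,t}U^{i-1}\,\mathbf 1\{\text{marked at week }t\text{ in round }i\}\Big\rangle\le\langle\Gamma\rangle .$$
Indeed, a round marks a unit at most once along a scenario, and $U^{i-1}$ vanishes after the first round that does so. Together with (4), this proves the lemma. □

### 4.4 A Constant Number of Descent Steps

We may assume $\varepsilon\le1/4$ and that $\varepsilon,\rho$ are rational. Set
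$$\zeta=\frac{\varepsilon}{36\rho^2},\qquad K=\frac{8\rho}{\varepsilon^4},\qquad C=\frac{15K\rho}{\zeta^2},$$
and let
$$\psi(x)=\min_{y\ge0}\big[y+K(x-y)^2\big].$$
Thus $\psi(x)=Kx^2$ for $x\le1/(2K)$, and $\psi(x)=x-1/(4K)$ otherwise. The derivative $\psi'$ is $2K$-Lipschitz, and $\psi'^2\le4K\psi$.

Let $\mathcal C$ be the convex set of deterministic profiles that are nondecreasing in $t$ and satisfy $\sum_r\int(c_t-c_{t-1})\,du\le1$ for all $t$. We minimize
$$F(a)=\operatorname{cost}(a)+\mathbb E\min_{c\in\mathcal C}\sum_{t,r}\gamma^r\!\int_0^T\psi(a_t-c_t)\,du .$$

The inner minimum is taken scenario by scenario. All our profiles are step functions of $u$. Averaging $c$ over the steps of $a$ preserves $\mathcal C$ and does not increase the objective. The inner problem is thus a finite convex quadratic program.

Let $c$ be its solution, and set
$$g=\frac{h}{\gamma}(1-\iota)-\iota+\psi'(a-c).$$
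For every profile $z$, anticipative or not,
$$F(a)+(g,z-a)\le F(z)\le F(a)+(g,z-a)+K\|z-a\|^2.\tag{6}$$
The upper bound follows by keeping the same $c$. The lower bound follows from the convexity of $\psi$ and the first-order optimality of $c$.

Moreover, $\psi'x\le\rho\psi'^2/2+x^2/(2\rho)$ for all $x$. With (1) and $\psi'^2\le4K\psi$, this gives
$$(g,a-z)\le2\rho K\,F(a)-\tfrac12\operatorname{cost}(z).\tag{7}$$
Inequality (7) keeps every descent direction within squared distance $O(\mathrm{OPT})$ of the current point. This is why the number of steps does not depend on $n$ or $T$.

**Lemma 6.** *With $(\rho/\varepsilon)^{O(1)}$ rounds, one can compute a nonanticipative profile $a$, nondecreasing in $t$, with $F(a)\le(1+4\varepsilon)\mathrm{OPT}$. In each week, it changes on at most $N'=(\rho/\varepsilon)^{O(1)}N$ references.*

*Proof.* Let $a^0$ and $a^*$ be the profiles of the dates $\theta$ and $\min(\sigma^*,\theta)$. We bound $F(a^*)$ and $F(a^0)$ by choosing $c=c^*$.

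Since $\psi(1)\le1$, a unit with $\theta<\sigma^*$ contributes to $F(a^*)$ at most $\gamma^r$ times
$$\tfrac h\gamma(\tau-\theta)^++(\theta-\tau)^++\sigma^*-\theta\le2\rho(\tau-\theta)^++(\sigma^*-\tau)^+ .$$
The other units contribute their optimal cost. By Lemma 4(ii),
$$F(a^*)\le(1+\varepsilon)\mathrm{OPT}.$$

Lemma 4 also gives $\langle|\theta-\sigma^*|\rangle\le7W/\zeta^2$. Hence
$$F(a^0)\le\mathrm{OPT}+7(\rho+K)W/\zeta^2\le C\,\mathrm{OPT},\qquad\langle\mathbf 1\{\sigma^*<\theta\}\rangle\le C\,\mathrm{OPT}.$$

We run the method of (Frank and Wolfe, 1956) from $a^0$, maintaining $F(a)\le C\,\mathrm{OPT}$. Given $a$ and its vector $g$, apply Lemma 5 with
$$G_t=-\sum_{t\le t'<\theta}g_{t'},\qquad p=\Big\lceil\frac{12\rho KC}\varepsilon\Big\rceil,\qquad\eta=\frac\varepsilon{8C}.$$
Let $s$ be the profile of the resulting dates, so that $\langle G_\sigma\rangle=(g,a^0-s)$.

Let $z$ be the profile of dates attaining $\Gamma$. By (6) and (7),
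$$\langle\Gamma\rangle=(g,a^0-a)+(g,a-z)\le F(a^0)+2\rho KF(a)\le3\rho KC\,\mathrm{OPT}.$$
Lemma 5 therefore gives $(g,s-a^*)\le\varepsilon\,\mathrm{OPT}$. By (6),
$$(g,s-a)\le(1+2\varepsilon)\mathrm{OPT}-F(a).$$
Inserting this in (7) yields $\operatorname{cost}(s)\le6\rho KC\,\mathrm{OPT}$. By (1), $\|s-a\|^2\le7\rho^2KC\,\mathrm{OPT}$.

With $\alpha=\varepsilon/(7\rho^2K^2C)$, the upper bound in (6) becomes
$$F\big((1-\alpha)a+\alpha s\big)\le(1-\alpha)F(a)+\alpha(1+3\varepsilon)\mathrm{OPT}.$$
The invariant is preserved. After $k=\lceil\alpha^{-1}\ln(C/\varepsilon)\rceil$ steps, $F(a)\le(1+4\varepsilon)\mathrm{OPT}$. We have used $1+kp$ rounds, and we can take $N'=M+kpN$. No step requires the value of $\mathrm{OPT}$. □

### 4.5 From Requests to Production

Requests are served by the highest-density-first rule of online scheduling (Becchetti et al., 2006). We compare it with a planner who may even produce before the requests.

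**Lemma 7.** *Let $v>0$. Let $A_t^r$ be nondecreasing cumulative requests, with $A_0=0$, that change on at most $N'$ references per week. There is a production $Q\le A$, depending at week $t$ only on $A_1,\dots,A_t$, with weekly quantity at most $v+3\varepsilon$ and at most $\lceil(v+2\varepsilon)N'/\varepsilon\rceil$ weekly setups, such that*
$$\sum_{t,r}\gamma^r(A_t^r-Q_t^r)\le\sum_{t,r}\gamma^r\Big[(A_t^r-B_t^r)^++\frac v\varepsilon(B_t^r-A_t^r)^+\Big]$$
*for every cumulative production $B$ with weekly quantity at most $v$.*

*Proof.* Let $q=\varepsilon/N'$. Cut each increase of $A^r$ into the smallest number of pieces of size at most $q$. Each week, produce the $\lceil(v+2\varepsilon)/q\rceil$ waiting pieces with largest $\gamma^r$, or all of them if there are fewer. The two weekly limits hold.

Fix $y>0$. Let $\bar A$, $\bar B$ and $\bar Q$ denote sums over the references with $\gamma^r>y$. Counting every piece as having size $q$ adds at most $\varepsilon$ of work per week. Hence $\bar A_t-\bar Q_t\le w_t$, where $w_0=0$ and
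$$w_t=(w_{t-1}+\bar A_t-\bar A_{t-1}-v-\varepsilon)^+ .$$

Put $e_t=\bar A_t-\bar B_t$ and $x_t=(w_t-e_t)^+$. There are two cases.

- If $w_t>0$, then $w-e$ decreases by at least $\varepsilon$ in week $t$. So $x_t^2-x_{t-1}^2\le-2\varepsilon x_t$.
- If $w_t=0$, then $x_t=e_t^-$. As $w-e$ never increases by more than $v$ in a week, $x_t^2-x_{t-1}^2\le2ve_t^-$.

Summing over $t$ gives $\varepsilon\sum_tx_t\le(v+\varepsilon)\sum_te_t^-$. Therefore
$$\sum_tw_t\le\sum_t(e_t+x_t)\le\sum_t\Big(e_t^++\frac v\varepsilon e_t^-\Big).$$
Bound $e_t^\pm$ by the corresponding sums over references, and integrate over $y$. □

*Proof of Theorem 3.* Let $a$ be given by Lemma 6, and let $c$ attain the minimum in $F(a)$. Set
$$v=\frac1{1-2\varepsilon}\le2,\qquad\varphi(x)=\min\big(1,v(x-\varepsilon)^+\big).$$
The map $\varphi$ is $v$-Lipschitz. On $[0,1]$, it satisfies $\varphi(x)\le vx$ and $1-\varphi(x)\le v(1-x)$.

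The policy applies Lemma 7 to the requests $A_t^r=\int\varphi(a_t(r,u))\,du$. Its expected cost is at most
$$v\operatorname{cost}(a)+\mathbb E\sum_{t,r}\gamma^r(A_t^r-Q_t^r).$$
We compare with $B_t^r=\int\varphi(c_t(r,u))\,du$, whose weekly quantity is at most $v$.

Write $x=a-c$ and $d=\varphi(a)-\varphi(c)$. We claim that, pointwise,
$$d^++\frac v\varepsilon d^-\le v^2\psi(x)+\frac\varepsilon\rho|a-\iota|.\tag{8}$$
Let $\mu=1/(\varepsilon K)=\varepsilon^3/(8\rho)$.

- If $x>\mu$, the left side is at most $vx$, and $\psi(x)\ge(1-\varepsilon)x$.
- If $x<-\mu$, it is at most $v^2|x|/\varepsilon\le v^2Kx^2$.
- If $|x|\le\mu$, it is at most $4\mu/\varepsilon=\varepsilon^2/(2\rho)$. It vanishes unless $\varepsilon/2\le a\le1-\varepsilon/2$, and in that case $|a-\iota|\ge\varepsilon/2$.

This proves (8). By Lemma 7 and (1), the expected cost is at most
$$(v^2+\varepsilon)F(a)\le(1+O(\varepsilon))\mathrm{OPT}.$$
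The weekly quantity is at most $1+O(\varepsilon)$ and the number of setups is $O(N'/\varepsilon)$, whether or not the estimates are accurate. Rescaling $\varepsilon$ gives (i) and (ii).

It remains to prove (iii). For fixed $\varepsilon$ and $\rho$, the number of rounds and the accuracy are constant, and the estimated functions are bounded by $O(T)$. As functions of $u$, they change only at cumulative demands and at levels $V_t^r$. Counting these over all scenarios and coins gives $\log J=O(L+T\log(2n))$, so $m$ is polynomial.

One evaluation involves polynomially many scenarios, hence polynomially many breakpoints. Convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980). The computation is thus a constant-depth composition of polynomial-time maps. □

## 5 CONTROLLING THE NUMBER OF SETUPS

### 5.1 The Result

The factor $\kappa$ can be almost removed, together with the assumption on the costs, if more time is allowed. Scale the costs so that $h^r,\gamma^r\le1$.

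**Theorem 8.** *Let $\varepsilon,\delta\in(0,1/8]$ and $\Lambda=nT/(\varepsilon\delta)$. There is a randomized nonanticipative policy that produces each week at most $1+\varepsilon$, on at most $(1+\varepsilon)N+O(\varepsilon^{-2}\log\Lambda)$ references. With probability at least $1-\delta$ over its samples, its expected cost is at most $(1+\varepsilon)\mathrm{OPT}+\delta$. Its running time is $(\Lambda L)^{O(\varepsilon^{-4}\log^3\Lambda)}$ times a polynomial.*

Let $B=\lceil\Lambda\rceil$, $s=\lceil12\varepsilon^{-2}\ln\Lambda\rceil$ and $\Delta=1/(Bs)$. Round $D$ and $Q^*$ down to multiples of $\Delta$. Each rounding changes costs by at most $\delta$. The rounded $Q^*$ has no new setup and has weekly quantity at most $1+\varepsilon$. In this section, units are pieces of size $\Delta$.

A *lot* $I$ is an interval of units of one reference. Consider nonanticipative variables $z_t^I\ge0$, and set
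$$c_t(j)=\sum_{t'\le t}\sum_{I\ni j}z_{t'}^I .$$
Each week has two *loads*, $\sum_Iz_t^I/N$ and $\sum_I\Delta|I|z_t^I/(1+\varepsilon)$. We denote all of them by $P_i(z)$, for $1\le i\le2T$. The *value* of $z$ is
$$\mathbb E\Big[\mathcal H(z)+\sum_j\sum_{t\ge\tau_j}\Delta\gamma^r(1-c_t(j))^+\Big],\qquad\mathcal H(z)=\sum_j\sum_{t<\tau_j}\Delta h^rc_t(j).$$
The lots of the rounded $Q^*$ give a solution $z^*$ with loads at most 1 and value at most $\mathrm{OPT}+2\delta$.

### 5.2 Solving the Relaxation

We adapt the parallel algorithm of (Young, 2001) to sampled gradients.

**Lemma 9.** *With $O(\varepsilon^{-4}\log^3\Lambda)$ rounds of accuracy $\eta=\delta/(12n T)$, one can compute $z$ with loads at most $1+O(\varepsilon)$ and value at most $(1+O(\varepsilon))\mathrm{OPT}+O(\delta)$.*

*Proof.* Let $S$ be a sufficiently large constant times $\ln\Lambda$. Set
$$K=S/\varepsilon,\qquad\lambda=e^{5\varepsilon}\le2,\qquad K'=\lambda(K+S+1)+2S,\qquad f(x)=\ln(1+e^x).$$
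For a level $\ell\ge0$, define
$$\Phi(z,\ell)=\mathbb E\Big[\mathcal H(z)+\sum_j\sum_{t\ge\tau_j}\Delta\gamma^rf(\ell-S-c_t(j))+\sum_ie^{P_i(z)-\lambda\ell-S}\Big].$$
Start with $\ell=0$ and all variables equal to $e^{-S}$. Then the loads are at most 1 and $\Phi\le\delta$.

Conditionally on the history, the derivative of $\Phi$ in $z_t^I$ has the form $a-b$, where $-b$ comes from the middle sum. Here $a\ge0$ is nondecreasing in $z$, and $b\in[0,T^2]$ is nonincreasing in $z$.

*A phase.* Keep $\ell$ fixed and declare all variables active. In each round, estimate $e^\varepsilon a-e^{-\varepsilon}b$. The load terms are known at the history, so the sampled part is bounded by $O(T^2)$. Freeze the variables whose estimate is at least $-2\eta$. Multiply the remaining active ones by $1+\varepsilon/K'$.

A variable that grows has $a\le T^2$, so both loads of its week are at most $\lambda\ell+2S\le K'$. These loads grow by at most $\varepsilon$, and $a$ grows by a factor at most $e^\varepsilon$. The terms of $b$ with $c_t(j)\le K'$ shrink by a factor at most $e^\varepsilon$, and its other terms total at most $T^2e^{-S}\le\eta$. Along the step, the derivative in such a variable thus stays below $e^\varepsilon a-e^{-\varepsilon}b+\eta\le0$.

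Hence $\Phi$ does not increase, and all loads stay below $\lambda\ell+2S+\varepsilon$. In particular, every variable is frozen after $O(SK/\varepsilon)$ rounds. By monotonicity, all variables then satisfy $b\le e^{2\varepsilon}a+6\eta$.

*Raising the level.* Multiply the last inequality by $z^*$, sum, and take expectations. The solution $z^*$ uses at most $nT$ lots in each scenario, and $0\le f'\le1$. Therefore
$$\mathbb E\sum_j\sum_{t\ge\tau_j}\Delta\gamma^rf'(\ell-S-c_t(j))\le e^{2\varepsilon}\Big(\mathrm{OPT}+2\delta+\mathbb E\sum_ie^{P_i-\lambda\ell-S}\Big)+\frac\delta2 .$$
We have $f(x+\varepsilon)-f(x)\le\varepsilon e^\varepsilon f'(x)$ and $1-e^{-\lambda\varepsilon}\ge\varepsilon e^{3\varepsilon}$. Raising $\ell$ by $\varepsilon$ thus increases $\Phi$ by at most $\varepsilon(e^{3\varepsilon}\mathrm{OPT}+O(\delta))$.

Alternate phases and raises until $\ell\ge K+S$. Since $f(x)\ge x^+$, the solution $z/K$ has value at most $\Phi/K$, and its loads are at most $1+O(\varepsilon)$. The number of rounds is $O(SK^2/\varepsilon^2)$. □

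### 5.3 Rounding

A solution of the relaxation may produce the units out of order. The next lemma shows that it gains nothing by doing so.

**Lemma 10.** *For each reference, there is a randomized nonanticipative nondecreasing integer level $\nu_t$, with $\nu_0=0$, whose profile costs at most the contribution of this reference to the value of $z$. In every scenario,*
$$\mathbb P(\nu_t\ne\nu_{t-1})\le\sum_Iz_t^I,\qquad\mathbb E[\nu_t-\nu_{t-1}]\le\sum_I|I|z_t^I ,$$
*where $I$ ranges over the lots of this reference.*

*Proof.* Let $\Pi$ be the Euclidean projection on the cone of nonincreasing vectors. It is continuous and piecewise linear, and each piece averages the coordinates over blocks of consecutive indices. It preserves the coordinatewise order and the total sum, and it does not decrease prefix sums (Barlow et al., 1972).

Set $x_t=\min(1,\Pi c_t)$, which is nondecreasing in $t$. The units due by week $t$ form a prefix, and
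$$\Pi\min(1,c_t)\le x_t\le\Pi c_t .$$
Hence replacing $c$ by $x$ increases neither the holding term nor the backorder term.

Let $\operatorname{var}(e)=\sum_u(e(u)-e(u-1))^+$, with $e(0)=0$. This function is sublinear. The derivative of $c\mapsto\min(1,\Pi c)$ averages over blocks and then sets a prefix to zero. It therefore maps the indicator of a lot $I$ to a unimodal vector with entries in $[0,1]$ and sum at most $|I|$. Integrating from $c_{t-1}$ to $c_t$, the vector $e=x_t-x_{t-1}$ satisfies
$$\operatorname{var}(e)\le\sum_Iz_t^I,\qquad\sum_ue(u)\le\sum_I|I|z_t^I .$$

Give $\nu_t$ the law defined by $\mathbb P(\nu_t\ge u)=x_t(u)$. Two consecutive laws are stochastically ordered, and their total variation distance is $\operatorname{var}(e)$. Leave their common mass in place and couple the remainders monotonically. This transition depends only on the history. □

*Proof of Theorem 8.* Apply Lemmas 9 and 10. Cut the units of each reference into segments of $B$ consecutive units, with an independent uniform offset for each reference. Give each segment an independent copy of $\nu$, and produce a unit when the copy of its segment reaches it. The expected cost is at most the value of $z$.

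Fix a scenario and a week. A jump of $\nu$ over $i$ units meets $1+(i-1)/B$ segments on average. The expected number of references produced is therefore at most
$$\sum_Iz_t^I\Big(1+\frac{|I|}B\Big)\le(1+O(\varepsilon))(N+s),$$
and the references are independent. Given the offsets, the quantity produced is a sum of independent terms in $[0,1/s]$, with mean at most $1+O(\varepsilon)$.

By the Chernoff bound, each of these two bounds is exceeded by a factor $1+\varepsilon$ with probability at most $e^{-\varepsilon^2s/3}\le\Lambda^{-4}$. If this is about to happen, the policy stops producing for good. The limits then always hold, and the expected cost increases by at most $2T\Lambda^{-4}\cdot nT^2\le\delta$.

The running time follows from Section 4.1. It remains to rescale $\varepsilon$ and $\delta$. □

## 6 CONCLUSION

For a fixed ratio between backorder and holding costs, the multistage optimum of multi-item lot-sizing can be approached within $1+\varepsilon$ in polynomial time, under any demand that can be sampled. This takes a little extra capacity and a constant factor more setups. In quasi-polynomial time, and up to a small additive error, $(1+\varepsilon)N$ setups plus a logarithmic term suffice for arbitrary costs.

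We do not know whether the running time of Theorem 3 and the setup bound of Theorem 8 can be obtained together. Nor do we know whether any relaxation of the limits is necessary when $\rho$ is fixed.
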